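# When Confidence and Atypicality Are Enough: A Complete Class Theorem for High-Dimensional Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjusting a classifier's confidence by the atypicality of its input improves calibration in practice. We ask whether a reliable model needs anything more. Suppose that labels come from a known Lipschitz link applied to a fixed number of linear logits of a $d$-dimensional embedding, with bounded signal strength. The embedding may have any known distribution whose kurtosis $\kappa$, the normalized fourth moment of the inner product of two whitened samples, is $o(d)$.

We prove that $O_\varepsilon(\kappa)$ label-free quadratic scores are then sufficient. For every ground truth, $\varepsilon d$ held-out labels are enough to replace an *arbitrary* predictor by a linear head that is softened according to these scores. Up to a mass-weighted error $\varepsilon$, the replacement is as accurate as the original, is calibrated, and has valid prediction sets, on exponentially many prespecified groups at once. For elliptical embeddings the only score needed is the Mahalanobis distance.

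The main tool is a central limit theorem for posteriors that assumes no independence or log-concavity of the prior or the embedding. We also show that, in the worst case, the scores cannot be dropped, order $\kappa$ of them are needed, and $\kappa=o(d)$ is necessary for bounded embeddings. The results are information-theoretic and do not give an efficient algorithm.

## 1 Introduction

A doctor who has seen a thousand similar cases and one who has seen none may lean equally toward the same diagnosis, but we would not trust them equally. Yuksekgonul, Zhang, Zou and Guestrin [1] found the same distinction in classifiers. At equal confidence, inputs with a large Mahalanobis distance in the embedding space are misclassified more often. Recalibrating with this *atypicality* improved calibration, accuracy and prediction sets. It did so even on subgroups that the method never saw, and it performed comparably to a recalibrator with millions of parameters.

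Why should such a crude summary work so well? The reliability of a prediction could depend on the input in any way, and an ensemble or an exact Bayesian predictor can express far more than a logit and a distance. Existing theory does not answer this question. The theorem in [1], like the sharp calibration results in [2, 3, 4], concerns Gaussian inputs, whose normalized Mahalanobis distance is nearly constant in high dimension. Recent non-Gaussian results [6] treat convex estimators under a Poincaré inequality, which again makes that distance nearly constant.

**Contributions:** We study well-specified linear-logit models with bounded signal. The embedding distribution is known and is restricted only by the moment condition $\kappa=o(d)$.

**1. Explain the Form of Uncertainty:** For any prior, an arbitrarily weak Gaussian observation of the weights makes the posterior of the logits approximately Gaussian, on average over inputs and noise levels (Theorem 3.1). It follows that, at most sample sizes, the Bayes predictor is approximately a function of linear logits and $O(\kappa)$ label-free scores (Theorem 3.2).

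**2. Match Any Predictor:** Our main result involves no prior. Given any predictor and exponentially many groups, $\varepsilon d$ labels suffice to find an atypicality-aware predictor that approximately matches its loss, is approximately calibrated, and has approximately valid coverage on all the groups (Theorem 4.1).

**3. Identify What Is Necessary:** With a small constant times $d$ labels, a recalibrated linear logit can fail, and so can any family of $o(\kappa)$ scores. For every bounded embedding with $\kappa$ of order $d$, there is a link for which every choice of scores fails (Theorem 5.1).

In this model, therefore, **confidence and atypicality are all that a reliable predictor needs to compute**.

## 2 Measuring Atypicality without Labels

We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor. A *predictor* is a measurable map from $\mathbb R^d$ to the probability simplex on $C$ classes.

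**Data Generative Model:** The embedding $X\sim P$ has finite fourth moments and is whitened so that $\mathbb E XX^\top=I_d/d$. Thus $|x|^2$ is the normalized squared Mahalanobis distance from the origin. The label satisfies
$$\mathbb P(Y=y\mid X)=\sigma_y(WX),\qquad W\in\mathcal W_R=\{W\in\mathbb R^{k\times d}:|W|^2\le R^2d\}.$$
The constraint says that $\mathbb E|WX|^2\le R^2$. The link $\sigma$ is any map from $\mathbb R^k$ to the simplex with $\|\sigma(z)-\sigma(z')\|_1\le|z-z'|$. This covers logistic, probit and softmax regression, label noise, and Lipschitz multi-index models. We treat $P$ and $\sigma$ as known and $W$ as unknown.

**Definition 2.1 (Kurtosis).** For independent $X,X'\sim P$, let $\kappa=d^2\,\mathbb E(X\cdot X')^4$.

Since $\mathbb E(X\cdot X')^2=1/d$, we always have $\kappa\ge1$.

**Definition 2.2 (Atypicality Scores).** Consider the positive semidefinite operator $\Lambda\mapsto d\,\mathbb E[(X^\top\Lambda X)XX^\top]$ on symmetric matrices. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, with orthonormal eigenmatrices $\Lambda_1,\Lambda_2,\dots$. The $j$-th atypicality score is
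$$a_j(x)=\sqrt d\;x^\top\Lambda_jx.$$

The scores are orthogonal in $L^2(P)$, with $\mathbb E a_j(X)^2=\lambda_j$. The squared Hilbert–Schmidt norm of the operator is $\sum_j\lambda_j^2=\kappa$, so
$$r(\delta):=\#\{j:\lambda_j>\delta\}\le\kappa/\delta^2.\tag{1}$$
Replacing $\Lambda_1$ by its matrix absolute value preserves its norm and cannot decrease $\mathbb E(X^\top\Lambda_1X)^2$. We may therefore take $\Lambda_1\succeq0$, so the leading score is a squared distance of Mahalanobis type.

**Definition 2.3 (Atypicality-Aware Predictors).** For $z\in\mathbb R^k$ and a symmetric $k\times k$ matrix $\Sigma$ with positive part $\Sigma_+$, put
$$\Psi(z,\Sigma)=\mathbb E\,\sigma\big(z+\Sigma_+^{1/2}Z\big),\qquad Z\sim N(0,I_k).$$
The class $\mathcal G_r$ consists of the predictors
$$g(x)=\Psi\Big(Mx,\ \sum_{j\le r}a_j(x)\,\Theta_j\Big),\qquad M\in\mathbb R^{k\times d},\quad\Theta_j\in\mathbb R^{k\times k}\text{ symmetric}.$$

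The head $M$ supplies the confidence, and the scores decide how much to soften it. For the probit link and $v\ge0$, $\Psi(z,v)=\sigma(z/\sqrt{1+v})$. In that case the softening is exactly an atypicality-dependent temperature, the device proposed in [1].

**Elliptical embeddings:** After whitening, $X=\rho U$ with $U$ uniform on the unit sphere and $\rho$ independent of $U$. Let $m_4=\mathbb E\rho^4\ge1$. Then $a_1(x)=|x|^2$ and $\lambda_1=m_4$. All other eigenvalues equal $2m_4/(d+2)$, and $\kappa=3m_4^2d/(d+2)$. Hence $r(\delta)=1$ whenever $\kappa\le\delta d$ and $\delta<1$.

**Subpopulations:** Split the coordinates into $K$ blocks of size $p=d/K$, and let $X$ be uniform on the unit sphere of a uniformly chosen block. Then $\kappa=3Kp/(p+2)\in[K,3K]$. The extreme case $K=d$ is a signed one-hot embedding, with $\kappa=d$.

**Nonlinear features:** If $\mathbb E(u\cdot X)^4\le K(\mathbb E(u\cdot X)^2)^2$ for all $u$, then $\kappa\le K\,\mathbb E|X|^4\le K^2$. By hypercontractivity, this includes every embedding made of bounded-degree polynomials of a Gaussian or uniform Boolean input.

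## 3 Understanding Predictive Uncertainty with Atypicality

In this section $W$ is random, with an arbitrary prior on $\mathcal W_R$, and is independent of the inputs.

### 3.1 Weak Side Information Makes the Logits Gaussian

For a law $\nu$ on $\mathbb R^k$, let $\Delta(\nu)$ be its 1-Wasserstein distance to the Gaussian, possibly degenerate, with the same mean and covariance. Let $B_t$ be an independent standard Brownian motion in $\mathbb R^{k\times d}$, and define
$$\Xi_t=tW+B_t,\qquad\Delta_t(x)=\Delta\big(\text{law of }Wx\text{ given }\Xi_t\big).$$

**Theorem 3.1.** *For all $k,R,\tau,\eta>0$ there is a constant $C_0=C_0(k,R,\tau,\eta)$ such that, for every $d$, every whitened $P$ and every prior on $\mathcal W_R$,*
$$\frac1\tau\int_\tau^{2\tau}\mathbb E\,\Delta_t(X)\,dt\le\eta+C_0\Big(\frac\kappa d\Big)^{1/6}.$$

For $t\le2\tau$, the observation $\Xi_t$ carries at most $\tau R^2d$ nats about $W$, and $\tau$ can be as small as we like. So when $\kappa=o(d)$, every distribution of weights is a mixture, at information cost $o(d)$, of distributions whose logits are Gaussian at most inputs. Neither the weights nor the inputs need have any Gaussian structure.

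The proof is in Appendix A.1. A log-determinant potential shows that a truncation of the posterior covariance of $Wx$ barely reacts when the observation moves along $x$. Only a Gaussian law has a posterior covariance that ignores the observation.

### 3.2 The Bayes Predictor is Atypicality-Aware

Let $D_n$ denote the first $n$ labeled samples, and let $p_n(x)=\mathbb E[\sigma(Wx)\mid D_n]$ be the Bayes predictor.

**Theorem 3.2.** *For all $k,R$ and $\varepsilon\in(0,1)$ there is $\delta\in(0,1)$ with the following property. Assume the model of §2 with $\kappa\le\delta d$, and take any prior on $\mathcal W_R$. There are predictors $g_n\in\mathcal G_{r(\delta)}$, computed from the prior, $D_n$ and an independent random seed, such that for all integers $n_0\ge0$ and $N\ge\varepsilon d$,*
$$\frac1N\sum_{n=n_0}^{n_0+N-1}\mathbb E\,\|p_n(X)-g_n(X)\|_1\le\varepsilon.$$

The side information has disappeared from the statement, because a small amount of information can change only a small fraction of the successive predictions. We average over $n$ because at a particular sample size, such as $n=0$, the Bayes predictor can be an arbitrary mixture of linear heads. The same scores serve every prior and every link. The proof is in Appendix A.2.

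**Atypical Inputs are More Overconfident:** Take the logistic link $s(z)=1/(1+e^{-z})$, identify a prediction with the probability of the first class, and let $P$ be elliptical. Then $g_n(x)=\Psi(Mx,\theta|x|^2)$ for some $\theta\ge0$. For $z,u>0$ we have $s'(z+u)<s'(z-u)$, so $s(z+u)+s(z-u)$ decreases in $u$. Consequently,
$$v\mapsto\Psi(z,v)\text{ is strictly decreasing on }[0,\infty)\text{ for }z>0,\text{ and strictly increasing for }z<0.\tag{2}$$
At a fixed positive logit, the gap $s(Mx)-g_n(x)$ is thus nonnegative, and it grows with the Mahalanobis distance unless $\theta=0$. This is the pattern measured in [1]. Here it holds for any prior, for the head $M$ of the near-Bayes predictor $g_n$.

## 4 Using Atypicality to Match Any Predictor

### 4.1 Accuracy, Calibration and Coverage as Tests

We express reliability through tests that a correct forecast passes, following [17, 19].

A *test* is a measurable function $T(x,p,y)\in[-1,1]$ of an input, a forecast and a label, such that $\sum_yp_yT(x,p,y)\le0$ for all $x$ and $p$. For any other label distribution $p'$, this gives
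$$\sum_yp'_y\,T(x,p,y)\le\|p'-p\|_1.\tag{3}$$
The three goals studied in [1] are tests. Let $G\subseteq\mathbb R^d$ be any measurable group.

1. **Accuracy:** $T=\mathbf 1_G(x)\,[\ell(p,y)-\ell(q(x),y)]$. Here $q$ is a competing predictor and $\ell$ is a proper loss with values in $[0,1]$, such as the 0–1 loss or half the Brier loss.
2. **Calibration:** $T=\pm\mathbf 1_G(x)\,[\mathbf 1\{y=\arg\max p\}-\max p]$, with a sign chosen for each confidence bin. The maximum of $\mathbb ET$ over the signs is $P(G)$ times the binned expected calibration error (ECE) on $G$.
3. **Coverage:** $T=\mathbf 1_G(x)\,[1-\alpha-\mathbf 1\{y\in S_\alpha(p)\}]$. Here $S_\alpha(p)$ collects the most likely classes until their mass reaches $1-\alpha$.

### 4.2 A Complete Class Theorem

**Theorem 4.1.** *For all $k,C,R$ and $\varepsilon\in(0,1)$ there is $\delta\in(0,1)$ with the following property. Assume the model of §2 with $\kappa\le\delta d$, and let $\mathcal T$ be any family of at most $e^{\delta d}$ tests. There is a randomized procedure, depending on $P$, $\sigma$ and $\mathcal T$, that uses at most $\lceil\varepsilon d\rceil$ labeled samples and returns $g\in\mathcal G_r$ with $r=r(\delta)\le\kappa/\delta^2$. For every $W\in\mathcal W_R$, with probability at least $1-\varepsilon$,*
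$$\mathbb E_{X,Y}\,T(X,g(X),Y)\le\varepsilon\qquad\text{for all }T\in\mathcal T.$$
*If $P$ is elliptical, then $g(x)=\Psi(Mx,|x|^2\Theta)$.*

The proof is in Appendix A.3. It applies Theorem 3.2 to a least favorable prior. We have no control over that prior, which is why §3 has to cover all of them.

Conditioning on the output of another learner and using the tests of §4.1 gives the following.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $q$ be the output of any learning algorithm, trained on any amount of separate data. Fix groups, proper losses with values in $[0,1]$, confidence bins and a level $\alpha$ that together give at most $e^{\delta d}$ tests. With $\lceil\varepsilon d\rceil$ held-out labels one can find $g\in\mathcal G_{r(\delta)}$ such that, for every $W\in\mathcal W_R$, with probability at least $1-\varepsilon$, on every one of the groups $G$:*

- *each loss of $g$ exceeds that of $q$ by at most $\varepsilon/P(G)$;*
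- *the ECE of $g$ is at most $\varepsilon/P(G)$;*
- *the sets $S_\alpha(g(X))$ have coverage at least $1-\alpha-\varepsilon/P(G)$.*

The predictor $q$ may be a deep ensemble, an exact posterior average, or an elaborate recalibration of either. If it was trained on order $d$ samples, replacing it costs an arbitrarily small fraction of extra data. At prediction time, $g$ evaluates neither $q$ nor any group membership.

The true model also belongs to $\mathcal G_r$, but $\varepsilon d$ labels are in general too few to locate it. The theorem says that whatever *partial* knowledge $q$ has about $W$ can be stored in a linear head and $rk(k+1)/2$ further numbers.

## 5 Showing that Atypicality is Necessary

Call a class $\mathcal G$ of predictors *$c$-incomplete* if there is a predictor $q$ with the following property. Take any randomized procedure that knows $P$, $\sigma$ and $q$, uses at most $cd$ labeled samples, and returns a member of $\mathcal G$. Then for some $W\in\mathcal W_R$, its expected Brier loss exceeds that of $q$ by at least $c$. Such a class fails the conclusion of Theorem 4.1 for small $\varepsilon$ and large $d$, even with a single test.

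Two of our lower bounds use the five-class link
$$\sigma^\circ_y(z)=\tfrac15\Big[1+\tfrac12\cos\big(z-\tfrac{2\pi y}5\big)+\tfrac12\cos\big(2z-\tfrac{4\pi y}5\big)\Big],\qquad y=0,\dots,4.$$

**Theorem 5.1.** *Let $k=1$ and $R=2$.*

**(a) Confidence alone fails.** *Take the logistic link and $X=\rho Z/\sqrt d$, where $Z\sim N(0,I_d)$ and $\rho>0$ is independent of $Z$ with $\rho^2$ uniform on $\{1/2,3/2\}$. Then $\kappa\le15$. For an absolute $c>0$ and all large $d$, the class of predictors $h(w\cdot x)$, with arbitrary $w$ and arbitrary measurable $h$, is $c$-incomplete.*

**(b) Order $\kappa$ scores are needed.** *Take the link $\sigma^\circ$ and the $K$-subpopulation embedding of §2, for which $\kappa\le3K$. Fix any measurable functions $f_1,\dots,f_r$ with $r\le K/100$. For an absolute $c>0$, the class of predictors $\Psi(w\cdot x,\sum_j\theta_jf_j(x))$ is $c$-incomplete.*

**(c) The condition $\kappa=o(d)$ is needed.** *Take the link $\sigma^\circ$ and any whitened $P$ with $|X|\le b$ and $\kappa\ge\delta d$. For some $c=c(b,\delta)>0$, the class of predictors $\Psi(m(x),v(x))$, with arbitrary measurable $m$ and $v$, is $c$-incomplete.*

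The proof is in Appendix A.4. The embedding in (a) is elliptical, so adding the Mahalanobis distance repairs the failure. Part (c) and Theorem 4.1 together give a characterization. For a sequence of uniformly bounded embeddings with $d\to\infty$, atypicality-aware predictors suffice for every link *if and only if* $\kappa=o(d)$.

## 6 Additional Related Work

**Uncertainty in High Dimensions:** Softening a logit by a quadratic form goes back to MacKay [21] and underlies last-layer Gaussian approximations [22]. Our results show when this form loses nothing. Eigenmatrices of fourth-order statistics were used for source separation in [23]. For Gaussian inputs, [2] proves overconfidence of logistic regression, [3] characterizes Bayes uncertainty, and [4] finds the optimal recalibration of a given logit. Posterior marginals for Gaussian designs and strongly log-concave product priors are derived in [5].

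The closest non-Gaussian result we know is that of Zhang, Louart, Tiomoko and Liao [6], which establishes a Gaussian approximation assumed in [7]. It concerns the sampling fluctuations of convex estimators on data that satisfy a Poincaré inequality, and its limiting variance is the same at every input. These works give explicit formulas for particular estimators, which we do not. Our conclusions instead cover all priors and all competing learners.

**Measure Decompositions and Central Limit Theorems:** Pinning lemmas [11, 12] and Eldan's decomposition theorem [9] show that a little information makes correlations small. We use Eldan's stochastic localization [8], its interpretation as a Gaussian channel [10], and the covariance estimate of [9]. Spectral potentials are a standard tool for this process. Theorem 3.1 strengthens small correlations to Gaussian marginals.

Earlier central limit theorems for projections take the direction to be uniform or Gaussian [13, 14, 15], or take both vectors to be log-concave [16]. Reeves and Pfister [15] used such a theorem for posteriors under Gaussian measurements. Bounding third-moment tensors through $\mathbb E(X\cdot X')^3$ is familiar from [16].

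**Multicalibration:** Multicalibration [18], outcome indistinguishability [19] and omniprediction [20] give guarantees like those of Corollary 4.2 without assuming a model. Their standard constructions assemble the predictor from the tests, so it becomes as complex as the groups and competitors. Under our model assumption, its form does not depend on the tests. The minimax step in our proof follows an idea of Sandroni [17].

## 7 Conclusion

Yuksekgonul et al. recommended releasing an atypicality estimator together with a pretrained model. For well-specified linear-logit tasks on embeddings with $\kappa=o(d)$, we have shown what such an estimator should contain and that it is sufficient. The leading fourth-moment scores are computed once, without labels, and serve every such task. Finding an efficient procedure with the same guarantee, and treating misspecified labels, remain open.

## References

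[1] M. Yuksekgonul, L. Zhang, J. Zou, C. Guestrin. Beyond confidence: Reliable models should also consider atypicality. NeurIPS, 2023.

[2] Y. Bai, S. Mei, H. Wang, C. Xiong. Don't just blame over-parametrization for over-confidence. arXiv:2102.07856.

[3] L. Clarté, B. Loureiro, F. Krzakala, L. Zdeborová. Theoretical characterization of uncertainty in high-dimensional linear classification. arXiv:2202.03295.

[4] Y. Li, P. Sur. Optimal and provable calibration in high-dimensional binary classification. arXiv:2502.15131.

[5] M. Sáenz, P. Sur. Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

[6] T. Zhang, C. Louart, M. Tiomoko, Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.

[7] C. Yaakoubi, C. Louart, M. Tiomoko, Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.

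[8] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.

[9] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530.

[10] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. arXiv:2109.00709.

[11] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

[12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[13] P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. Ann. Statist., 1984.

[14] B. Klartag. A central limit theorem for convex sets. Invent. Math., 2007.

[15] G. Reeves, H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. IEEE Trans. Inf. Theory, 2019. See also G. Reeves, arXiv:1612.09252.

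[16] H. Jiang, Y. T. Lee, S. Vempala. A generalized central limit conjecture for convex bodies. arXiv:1909.13127.

[17] A. Sandroni. The reproducible properties of correct forecasts. Int. J. Game Theory, 2003.

[18] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Calibration for the (computationally-identifiable) masses. arXiv:1711.08513.

[19] C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. STOC, 2021.

[20] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. arXiv:2109.05389.

[21] D. MacKay. The evidence framework applied to classification networks. Neural Computation, 1992.

[22] A. Kristiadi, M. Hein, P. Hennig. Being Bayesian, even just a bit, fixes overconfidence in ReLU networks. ICML, 2020.

[23] J.-F. Cardoso, A. Souloumiac. Blind beamforming for non-Gaussian signals. IEE Proc. F, 1993.

[24] R. Powers, E. Størmer. Free states of the canonical anticommutation relations. Comm. Math. Phys., 1970.

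## A Proofs

### A.1 Proof of Theorem 3.1

Under Gaussian noise, a constant posterior covariance forces a Gaussian prior. We first prove a stability version of this classical fact that is uniform over priors.

**Lemma A.1.** *For all $k$ and $\eta>0$ there is $C_1=C_1(k,\eta)$ such that the following holds. Let $\theta$ be a bounded random vector in $\mathbb R^k$, and let $U=\theta+Z$ with $Z\sim N(0,I_k)$ independent of $\theta$. Let $\nu_u$ be the law of $\theta$ given $U=u$, with covariance $\Sigma(u)$. Then $\mathbb E\Delta(\nu_U)\le2\sqrt k$, and for every continuously differentiable $F:\mathbb R^k\to\mathbb R^{k\times k}$,*
$$\mathbb E\Delta(\nu_U)\le\eta+C_1\big(\mathbb E|\Sigma(U)-F(U)|+\mathbb E|\nabla F(U)|\big).$$

*Proof.* Comparing both laws with the point mass at their common mean gives $\Delta(\nu_u)^2\le4\operatorname{tr}\Sigma(u)$. Also $\mathbb E\operatorname{tr}\Sigma(U)\le\mathbb E|\theta-U|^2=k$. Hence $\mathbb E\Delta(\nu_U)^2\le4k$, which proves the first claim.

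**A compact family.** For $M_0\ge1$, let $\mathcal K$ be the set of probability measures $\nu$ with $\int e^{|z|^2/4}d\nu\le M_0$. This set is weakly compact. By uniform integrability, the integral of any continuous function of at most exponential growth is continuous on $\mathcal K$. Define
$$K_\nu(h)=\log\int e^{h\cdot z}d\nu(z),\qquad J(\nu)=\int_{|h|\le1}|\nabla^2K_\nu(h)-\nabla^2K_\nu(0)|\,dh.$$
Both $J$ and $\Delta$ are continuous on $\mathcal K$. If $J(\nu)=0$, then $K_\nu$ is quadratic near the origin, so $\nu$ is Gaussian and $\Delta(\nu)=0$. Thus $J$ is bounded away from zero on the compact set $\{\nu\in\mathcal K:\Delta(\nu)\ge\eta/2\}$. For some $C'=C'(k,\eta,M_0)$, we get
$$\Delta(\nu)\le\eta/2+C'J(\nu)\qquad\text{for all }\nu\in\mathcal K.\tag{4}$$

**Most posteriors lie in the family.** Let $\bar\nu_u$ be the law of $\theta-u$ given $U=u$, and call $u$ *good* if $\bar\nu_u\in\mathcal K$. Since $\mathbb Ee^{|Z|^2/4}=2^{k/2}$, Markov's inequality gives $\mathbb P(U\text{ is not good})\le2^{k/2}/M_0$. By Cauchy–Schwarz, such points contribute at most $(4k\,2^{k/2}/M_0)^{1/2}$ to $\mathbb E\Delta(\nu_U)$. Fix $M_0$ so that this is at most $\eta/2$.

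**Shifting the observation.** Let $f$ be the density of $U$. By Bayes' rule,
$$\nabla^2K_{\bar\nu_u}(h)=\Sigma(u+h),\qquad\frac{f(u+h)}{f(u)}=\int e^{h\cdot z-|h|^2/2}\,d\bar\nu_u(z).$$
If $u$ is good, then $\int|z|\,d\bar\nu_u\le M_0$, because $|z|\le e^{|z|^2/4}$. Jensen's inequality then gives $f(u)\le e^{M_0+1}f(u+h)$ for $|h|\le1$. So for every nonnegative function $\phi$ and every $|h|\le1$,
$$\mathbb E[\mathbf 1\{U\text{ good}\}\,\phi(U+h)]\le e^{M_0+1}\,\mathbb E\phi(U).\tag{5}$$
For $|h|\le1$ we also have
$$|\Sigma(u+h)-\Sigma(u)|\le|(\Sigma-F)(u+h)|+|(\Sigma-F)(u)|+\int_0^1|\nabla F(u+sh)|\,ds.$$
Apply (4) to $\bar\nu_U$ on the good event, noting that $\Delta$ is translation invariant. Bounding each of the three terms by (5) finishes the proof. ∎

Now view $W$ as a vector in $\mathbb R^{kd}$, with prior $\pi$. Given $\Xi_t=\xi$, its law is proportional to $e^{\xi\cdot w-t|w|^2/2}\pi(dw)$. Let $M_t$ and $A_t$ be the mean and covariance of this law, and let
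$$\Gamma_{t,j}=\mathbb E\big[(W-M_t)(W-M_t)^\top(W-M_t)_j\mid\Xi_t\big],\qquad j\le kd.$$
Differentiating the exponential family gives $\partial A_t/\partial\xi_j=\Gamma_{t,j}$. We also use the covariance equation of stochastic localization [8, 10]. For a Brownian motion $\widetilde B$ adapted to the observations,
$$dA_t=\sum_j\Gamma_{t,j}\,d\widetilde B_{t,j}-A_t^2\,dt.\tag{6}$$
All coefficients are bounded, since $\pi$ has compact support.

For $L>0$, put $Q_t=(I+A_t/L)^{-1}$. Let $S_t$ be the 3-tensor on $\mathbb R^{kd}$ whose $j$-th slice is $Q_t\Gamma_{t,j}Q_t$.

**Lemma A.2.** *We have $\int_0^\infty\mathbb E|A_t|^2dt\le R^2d$ and $\int_0^\infty\mathbb E|S_t|^2dt\le2LR^2d$.*

*Proof.* For the first bound, take the trace and expectation in (6) and use $\operatorname{tr}A_0\le R^2d$, as in [9].

For the second, Itô's formula shows that $\log\det(I+A_t/L)$ has drift
$$-\frac1L\operatorname{tr}(Q_tA_t^2)-\frac1{2L^2}\sum_j\big|Q_t^{1/2}\Gamma_{t,j}Q_t^{1/2}\big|^2.$$
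Since $0\preceq Q_t\preceq I$, this drift is at most $-|S_t|^2/(2L^2)$. The process is nonnegative and starts at no more than $\operatorname{tr}A_0/L\le R^2d/L$. Taking expectations gives the claim. ∎

For a matrix $A$ or a 3-tensor $S$ on $\mathbb R^{kd}=\mathbb R^k\otimes\mathbb R^d$, let $A[x]\in\mathbb R^{k\times k}$ and $S[x]\in\mathbb R^{k\times k\times k}$ be the results of contracting every $\mathbb R^d$ index with $x$. In particular, $A_t[x]$ is the posterior covariance of $Wx$.

**Lemma A.3.** *For every fixed 3-tensor $S$, we have $\mathbb E|S[X]|\le|S|\,d^{-1/2}(\kappa/d)^{1/4}$.*

*Proof.* Let $e(x)=S[x]/|S[x]|$, with $e(x)=0$ if $S[x]=0$. After ordering the indices suitably, $\mathbb E|S[X]|=\langle S,\mathbb E[e(X)\otimes X^{\otimes3}]\rangle$. Moreover,
$$\big|\mathbb E[e(X)\otimes X^{\otimes3}]\big|^2=\mathbb E\big[\langle e(X),e(X')\rangle(X\cdot X')^3\big]\le\sqrt{\mathbb E(X\cdot X')^2\;\mathbb E(X\cdot X')^4}=\sqrt{\kappa/d^3}.$$
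The claim follows from Cauchy–Schwarz. ∎

*Proof of Theorem 3.1.* Fix $t\in[\tau,2\tau]$ and $x\ne0$, and put $\hat x=x/|x|$ and $c=\sqrt t/|x|$. Split the observation into
$$U=\Xi_t\hat x/\sqrt t=cWx+Z,\qquad\Xi^\perp=\Xi_t(I-\hat x\hat x^\top).$$
Here $Z=B_t\hat x/\sqrt t$ is a standard Gaussian vector independent of $(W,\Xi^\perp)$, and $\Xi_t=\Xi^\perp+cUx^\top$. Conditionally on $\Xi^\perp$, we are in the setting of Lemma A.1 with $\theta=cWx$ and $\Sigma(U)=c^2A_t[x]$.

With $\Xi^\perp$ held fixed, choose the smooth function
$$F(U)=c^2\big(L(I-Q_t)\big)[x].$$
The matrix $A_t-L(I-Q_t)=A_t^2Q_t/L$ lies between $0$ and $A_t^2/L$. Also $\partial\,L(I-Q_t)/\partial\xi_j=Q_t\Gamma_{t,j}Q_t$. Therefore
$$|\Sigma(U)-F(U)|\le\frac{c^2}L\operatorname{tr}\big(A_t^2[x]\big),\qquad\nabla F(U)=c^3S_t[x].$$
Apply Lemma A.1 with a parameter $\eta_1$, average over $\Xi^\perp$, and divide by $c$. This gives the two bounds
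$$\mathbb E\Delta_t(x)\le\frac{2\sqrt k}c,\qquad\mathbb E\Delta_t(x)\le\frac{\eta_1}c+C_1\Big(\frac cL\,\mathbb E\operatorname{tr}\big(A_t^2[x]\big)+c^2\,\mathbb E|S_t[x]|\Big).$$

Use the first bound when $0<|x|\le\eta_1$, and note that $\Delta_t(0)=0$. Use the second when $|x|>\eta_1$, in which case $c\le\sqrt{2\tau}/\eta_1$. We have $1/c\le|x|/\sqrt\tau$, $\mathbb E|X|\le1$ and $\mathbb E_X\operatorname{tr}(A_t^2[X])=|A_t|^2/d$. Averaging over $X$ and $t$, and applying Lemmas A.2 and A.3, we obtain
$$\frac1\tau\int_\tau^{2\tau}\mathbb E\Delta_t(X)\,dt\le\frac{(1+2\sqrt k)\,\eta_1}{\sqrt\tau}+C_2\bigg(\frac{R^2}{L\tau}+R\sqrt{\frac{2L}\tau}\Big(\frac\kappa d\Big)^{1/4}\bigg),$$
where $C_2$ depends only on $k$, $\tau$ and $\eta_1$. Take $\eta_1=\eta\sqrt\tau/(1+2\sqrt k)$ and $L=(d/\kappa)^{1/6}$. ∎

### A.2 Proof of Theorem 3.2

Let $\tau=\varepsilon^3/(18R^2)$. Draw $t$ uniformly from $[\tau,2\tau]$, with $t$ and the Brownian motion independent of each other, of $W$ and of the samples. Let $M$ and $A$ be the mean and covariance of $W$ given $(D_n,t,\Xi_t)$, and put
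$$\tilde p_n(x)=\mathbb E[\sigma(Wx)\mid D_n,t,\Xi_t].$$
We pass from $p_n$ to $g_n$ in three steps, each with average error at most $\varepsilon/3$.

**The side information changes few predictions.** For fixed $t\le2\tau$, the chain rule and data processing give
$$\sum_{n=n_0}^{n_0+N-1}\mathbb E\,\mathrm{KL}\big(\tilde p_n(X)\,\|\,p_n(X)\big)=\sum_{n=n_0}^{n_0+N-1}I(Y_{n+1};\Xi_t\mid D_n,X_{n+1})\le I(W;\Xi_t).$$
Comparing with the law of $B_t$ shows that $I(W;\Xi_t)\le t\,\mathbb E|W|^2/2\le\tau R^2d$. By Pinsker's and Jensen's inequalities, the average over $n$ of $\mathbb E\|\tilde p_n(X)-p_n(X)\|_1$ is at most $(2\tau R^2/\varepsilon)^{1/2}=\varepsilon/3$.

**The logits are Gaussian.** Apply Theorem 3.1 conditionally on $D_n$, with $\eta=\varepsilon/6$. Since $\sigma$ is 1-Lipschitz,
$$\mathbb E\big\|\tilde p_n(X)-\Psi(MX,A[X])\big\|_1\le\varepsilon/6+C_0\delta^{1/6},$$
which is at most $\varepsilon/3$ for small $\delta$.

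**The covariance is a combination of the scores.** Let $A_{il}$, for $i,l\le k$, be the $d\times d$ blocks of $A$. Set $(\Theta_j)_{il}=\langle A_{il},\Lambda_j\rangle/\sqrt d$. These matrices are symmetric, and $A[x]=\sum_ja_j(x)\Theta_j$. Define
$$\widehat\Sigma(x)=\sum_{j\le r(\delta)}a_j(x)\Theta_j,\qquad g_n(x)=\Psi\big(Mx,\widehat\Sigma(x)\big).$$
By orthogonality of the scores, and Lemma A.2 applied conditionally on $D_n$,
$$\mathbb E\big|A[X]-\widehat\Sigma(X)\big|^2=\sum_{j>r(\delta)}\lambda_j\,\mathbb E|\Theta_j|^2\le\frac\delta d\,\mathbb E|A|^2\le\frac{\delta R^2}\tau.$$

The Powers–Størmer inequality [24] states that, for positive semidefinite $\Sigma$ and $\Sigma'$, the quantity $|\Sigma^{1/2}-\Sigma'^{1/2}|^2$ is at most the trace norm of $\Sigma-\Sigma'$. That norm is at most $\sqrt k\,|\Sigma-\Sigma'|$. Taking positive parts is a contraction in Frobenius norm. Hence $\|\Psi(z,\Sigma)-\Psi(z,\Sigma')\|_1\le(k|\Sigma-\Sigma'|^2)^{1/4}$ for all symmetric $\Sigma,\Sigma'$, and
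$$\mathbb E\big\|\Psi(MX,A[X])-g_n(X)\big\|_1\le(k\delta R^2/\tau)^{1/4}.$$
This too is at most $\varepsilon/3$ for small $\delta$.

**The side information can be simulated.** Draw $W'$ from the posterior given $D_n$, and replace $\Xi_t$ by $tW'+B_t$. This needs only $D_n$ and an independent seed. It preserves the joint law of $(D_n,t,\Xi_t)$, and hence the value of $\mathbb E\|p_n(X)-g_n(X)\|_1$. ∎

### A.3 Proof of Theorem 4.1

Add the zero test to $\mathcal T$. Since $\delta d\ge\kappa\ge1$, we still have $\log\#\mathcal T\le2\delta d$. Define
$$\operatorname{err}(g,W)=\max_{T\in\mathcal T}\ \mathbb E_X\sum_y\sigma_y(WX)\,T(X,g(X),y)\in[0,1].$$
It suffices to achieve $\mathbb E\operatorname{err}(g,W)\le\varepsilon$ for all $W$ with $N=\lceil\varepsilon d\rceil$ samples. The theorem then follows by replacing $\varepsilon$ with $\varepsilon^2$ and using Markov's inequality.

**Passing the tests under a prior.** Fix a prior on $\mathcal W_R$. Take the predictors $g_n$ of Theorem 3.2 with accuracy $\varepsilon/4$ and seed $\omega$. We may decrease $\delta$ freely, since this enlarges $\mathcal G_{r(\delta)}$ and strengthens the hypotheses. Consider the procedure that returns $g_n$ for a uniformly random $n\in\{0,\dots,N-1\}$. For the analysis, extend the samples to an infinite sequence.

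Fix $n$. Let $T^*$ be the first test that attains $\operatorname{err}(g_n,W)$; it is a function of $(W,D_n,\omega)$. Let $p^*_n$ be the conditional law of $Y_{n+1}$ given $(X_{n+1},D_n,\omega,T^*)$. Given $(W,D_n,\omega)$, the pair $(X_{n+1},Y_{n+1})$ is a fresh sample. So by (3),
$$\begin{aligned}\mathbb E\operatorname{err}(g_n,W)&=\mathbb E\,T^*(X_{n+1},g_n(X_{n+1}),Y_{n+1})\\&\le\mathbb E\|p_n^*-p_n(X_{n+1})\|_1+\mathbb E\|p_n(X)-g_n(X)\|_1.\end{aligned}\tag{7}$$
The last term is at most $\varepsilon/4$ on average over $n$.

To bound the first term, let $h_n=H(Y_{n+1}\mid X_{n+1},D_n)$, where $H$ denotes entropy. By exchangeability, $h_n$ is nonincreasing, and it lies in $[0,\log C]$. Let $\mathbf X$ and $\mathbf Y$ list the inputs and labels of samples $n+1,\dots,n+m$. These samples are exchangeable given $(D_n,\omega,T^*)$, so
$$\begin{aligned}m\,H(Y_{n+1}\mid X_{n+1},D_n,\omega,T^*)&\ge H(\mathbf Y\mid\mathbf X,D_n,\omega,T^*)\\&\ge H(\mathbf Y\mid\mathbf X,D_n,\omega)-\log\#\mathcal T\\&=\sum_{j=0}^{m-1}h_{n+j}-\log\#\mathcal T\ \ge\ m\,h_{n+m}-2\delta d.\end{aligned}$$
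It follows that
$$\mathbb E\,\mathrm{KL}\big(p_n^*\,\|\,p_n(X_{n+1})\big)=h_n-H(Y_{n+1}\mid X_{n+1},D_n,\omega,T^*)\le h_n-h_{n+m}+\frac{2\delta d}m.$$
Telescoping gives $\sum_{n<N}(h_n-h_{n+m})\le m\log C$. With $m=\lceil\sqrt\delta\,d\rceil\le2\sqrt\delta\,d$, the average divergence is at most $2\sqrt\delta\,(1+\varepsilon^{-1}\log C)$. For small $\delta$, Pinsker's inequality makes the first term of (7) at most $\varepsilon/4$ on average. Thus every prior admits a procedure with Bayes risk at most $\varepsilon/2$.

**Removing the prior.** For every $g$,
$$|\operatorname{err}(g,W)-\operatorname{err}(g,W')|\le\mathbb E|(W-W')X|\le|W-W'|/\sqrt d.$$
The laws of $D_N$ under $W$ and $W'$ are within $N|W-W'|/\sqrt d$ in total variation. Hence the risk $W\mapsto\mathbb E\operatorname{err}(g,W)$ of any procedure is Lipschitz with constant $(N+1)/\sqrt d$. Choose a finite net in $\mathcal W_R$ so fine that, for every procedure, the maximum risks on the net and on $\mathcal W_R$ differ by at most $\varepsilon/4$.

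The risk vectors on this net form a convex set, because procedures may be randomized. Suppose that this set misses the open convex set of vectors with all coordinates below $3\varepsilon/4$. A separating hyperplane then yields a prior on the net under which every procedure has Bayes risk at least $3\varepsilon/4$. This contradicts the first part of the proof. So some procedure has risk below $3\varepsilon/4$ on the net, and at most $\varepsilon$ on $\mathcal W_R$.

The statement for elliptical $P$ follows from the computation $r(\delta)=1$ in §2. ∎

### A.4 Proof of Theorem 5.1

Since $k=1$, we treat $W$ as a vector in $\mathbb R^d$. All three parts use one lemma.

**Lemma A.4.** *Let $\zeta$ be uniform on $[-1,1]^d$, and let $W=w_0+V\zeta$ with $|w_0|\le\sqrt d$ and $\|V\|_{\mathrm{op}}\le1$. Put $q(x)=\mathbb E\sigma(W\cdot x)$. If $\mathbb E|g(X)-q(X)|^2\ge\gamma>0$ for all $g\in\mathcal G$, then $\mathcal G$ is $c$-incomplete for $R=2$ and $c=\min\{\gamma/2,\ \gamma^2/(32\log C)\}$.*

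*Proof.* Clearly $W\in\mathcal W_2$. The excess Brier loss of $g$ over $q$ is
$$\mathcal E(g,W)=\mathbb E_X\big[|g(X)|^2-|q(X)|^2-2(g(X)-q(X))\cdot\sigma(W\cdot X)\big].$$
For fixed $g$, its mean over $W$ is $\mathbb E|g(X)-q(X)|^2\ge\gamma$. It is $2/\sqrt d$-Lipschitz in $W$, because $\|g-q\|_\infty\le1$. The vector $\zeta$ is a 1-Lipschitz image of a standard Gaussian vector, through the normal distribution function in each coordinate. By Gaussian concentration, $\mathcal E(g,W)$ is sub-Gaussian with variance proxy $4/d$.

Condition on the $N$ training inputs and the seed, which are independent of $W$. The procedure then has at most $C^N$ possible outputs, one for each label vector. By the sub-Gaussian maximal inequality, its expected excess loss is at least $\gamma-\sqrt{8N\log C/d}$. This is at least $\gamma/2$ for $N\le cd$. The bound holds on average over $W$, and hence for some $W$. ∎

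**Proving part (a).** Direct calculation gives $\kappa=3(5/4)^2(1+2/d)\le15$. Take $w_0=\sqrt d\,e_1$ and $V=I$, so that $W\cdot X=\rho Z_1+\zeta\cdot X$. In probability, $\max_i|X_i|\to0$ and $|X|^2-\rho^2\to0$. Lindeberg's theorem, applied to $\zeta\cdot X$ given $X$, yields
$$q(X)-\Psi(\rho Z_1,\rho^2/3)\to0\quad\text{in }L^2.$$

Any predictor $h(w\cdot X)$ is a function of $S=\rho G$, where $G=u\cdot Z$ for a unit vector $u$. Write $Z_1=\alpha G+\sqrt{1-\alpha^2}\,G'$, where $\alpha=u_1$ and $G'$ is an independent standard Gaussian. The squared $L^2$ distance from this predictor to $\Psi(\rho Z_1,\rho^2/3)$ is at least
$$\gamma(\alpha)=\mathbb E\operatorname{Var}\Big(\Psi\big(\alpha S+\rho\sqrt{1-\alpha^2}\,G',\ \rho^2/3\big)\ \Big|\ S\Big).$$
This function is continuous on $[-1,1]$ and does not depend on $d$. It is positive for $|\alpha|<1$, because $\Psi$ is strictly increasing in its first argument. It is positive for $|\alpha|=1$ by (2), because both values of $\rho$ have positive probability given $S$. Thus $\min_\alpha\gamma(\alpha)>0$, and Lemma A.4 applies for large $d$.

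**Properties of the five-class link.** The entries of $\sigma^\circ(z)$ are nonnegative and sum to one. By Cauchy–Schwarz and orthogonality over $y$, its derivative has $\ell_1$ norm at most $(1/8+1/2)^{1/2}<1$. For $l=1,2$, define
$$\chi_l(p)=4\,\Big|\sum_yp_y\,e^{2\pi ily/5}\Big|.$$
These functions are 4-Lipschitz in $\ell_1$. Since $\sum_y\sigma_y^\circ(z)e^{2\pi ily/5}=e^{ilz}/4$, every real random variable $\xi$ satisfies $\chi_l(\mathbb E\sigma^\circ(\xi))=|\mathbb Ee^{il\xi}|$. Take $w_0=0$ and let $v_1,\dots,v_d$ be the columns of $V$. With $\operatorname{sinc}u=\sin(u)/u$, we get
$$\chi_l(\Psi(z,v))=e^{-l^2v_+/2},\qquad\chi_l(q(x))=\prod_j\big|\operatorname{sinc}(l\,v_j\cdot x)\big|.\tag{8}$$
For $|u|<\pi$ we have $\log\operatorname{sinc}u=-\sum_{n\ge1}c_nu^{2n}$, where all $c_n>0$, $c_1=1/6$ and $c_2=1/180$. Hence, for $|u|\le1$,
$$1-u^2/6\le\operatorname{sinc}u\le e^{-u^2/6},\qquad0<\operatorname{sinc}(2u)\le(\operatorname{sinc}u)^4\,e^{-u^4/15}.\tag{9}$$

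**Proving part (b).** For $s\in\{0,1\}^K$, let $V$ be the coordinate projection onto the blocks marked 1, and let $q_s$ be the resulting predictor. By (8) and (9), $\chi_1(q_s(x))$ equals 1 on unmarked blocks and is at most $e^{-1/6}$ on marked ones.

Define $v_0>0$ by $e^{-v_0/2}=(1+e^{-1/6})/2$. Say that $\theta$ *errs* at $x$ if $\mathbf 1\{\sum_j\theta_jf_j(x)>v_0\}$ differs from the mark of the block containing $x$. At such a point, every predictor $g$ with parameter $\theta$ satisfies
$$\|g(x)-q_s(x)\|_1\ge(1-e^{-1/6})/8.$$

Draw one input from each block. The sets $\{\sum_j\theta_jf_j>v_0\}$ have VC dimension at most $r\le K/100$. By the Sauer–Shelah lemma, they induce at most $\sum_{i\le r}\binom Ki\le e^{K/8}$ patterns on these $K$ inputs. For uniformly random $s$, Hoeffding's maximal inequality shows that the best pattern errs on an expected fraction of at least
$$\frac12-\sqrt{\frac{K/8}{2K}}=\frac14$$
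of them. Averaging over the inputs gives $\mathbb E_s\inf_\theta P(\theta\text{ errs at }X)\ge1/4$. So for some $s$, every $\theta$ errs with probability at least $1/4$. Lemma A.4 now applies with an absolute $\gamma$.

**Proving part (c).** Note that $b\ge1$, since $\mathbb E|X|^2=1$. Draw $X_1,\dots,X_d$ independently from $P$, and put $\Omega=\sum_jX_jX_j^\top$. Then
$$\mathbb E\operatorname{tr}\Omega^2=d\,\mathbb E|X|^4+d-1\le2b^2d.$$
Let $L=32b^6/\delta$, and let $\Pi$ project onto the eigenspaces of $\Omega$ with eigenvalue at most $L$. For an independent $X\sim P$,
$$\mathbb E\sum_j\big((I-\Pi)X_j\cdot X\big)^4\le\frac{b^4}d\,\mathbb E\operatorname{tr}\big((I-\Pi)\Omega\big)\le\frac{b^4}{Ld}\,\mathbb E\operatorname{tr}\Omega^2\le\frac\delta{16}.$$
On the other hand, $\mathbb E\sum_j(X_j\cdot X)^4=\kappa/d\ge\delta$. Using $(u+u')^4\le8u^4+8u'^4$, we can fix a realization with $\mathbb E_X\sum_j(\Pi X_j\cdot X)^4\ge\delta/16$.

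Set $v_j=\Pi X_j/(b\sqrt L)$ and $\psi(x)=\sum_j(v_j\cdot x)^4$. Then $VV^\top\preceq I/b^2$. For $|x|\le b$, this gives $\sum_j(v_j\cdot x)^2\le1$ and $\psi(x)\le1$. Also
$$\mathbb E\psi(X)\ge\delta/(16b^4L^2).$$
By (8) and (9), $\chi_1(q(x))\ge5/6$, and
$$\chi_1(q(x))^4-\chi_2(q(x))\ge(5/6)^4\big(1-e^{-\psi(x)/15}\big)\ge\psi(x)/40.$$

In contrast, (8) shows that $\chi_1^4-\chi_2$ vanishes at every $\Psi(z,v)$. Since $\chi_1\le1$ at both points, the two values of $\chi_1^4-\chi_2$ differ by at most 20 times the $\ell_1$ distance between the points. Every $g$ in the class therefore satisfies $\|g(x)-q(x)\|_1\ge\psi(x)/800$. Lemma A.4 applies with $\gamma=\frac15\big(\delta/(12800\,b^4L^2)\big)^2$, which depends only on $b$ and $\delta$. ∎

## B Limitations

**Model.** We assume a well-specified link, a known embedding distribution, and a fixed number of logits and classes. Losses must be bounded, and the guarantee on a group weakens in inverse proportion to its mass.

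**Procedure.** The procedure in Theorem 4.1 comes from a minimax argument and needs the tests at fitting time. It also refits the linear head. We do not claim that the recalibration algorithm of [1], which keeps the original logits, achieves the same guarantee.

**Constants and lower bounds.** Lemma A.1 uses compactness, so we give no explicit value for $\delta$. Parts (b) and (c) of Theorem 5.1 use a specially designed link. They show that Theorem 4.1 is sharp as a statement about all links, but a particular link may allow weaker conditions.
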